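# Sharp Bounds for Consecutive Eigenvalue Ratios of the Transmission Problem at High Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet eigenvalues of $-\operatorname{div}(A\nabla u)$, with $A$ measurable, symmetric and $I\le A\le dI$, on bounded open subsets of $\mathbb R^n$, $n\ge2$. For large $d$ the supremum of $\lambda_{k+1}/\lambda_k$ does not depend on $k$. It equals $c_n\sqrt d+\kappa_n+o(1)$ as $d\to\infty$, with explicit constants. For scalar coefficients and large $d$ we prove $\lambda_{k+1}<c_n\sqrt d\,\lambda_k$, and $c_n$ is best possible already for two phases.

## 1 Introduction

The subject of this paper is the optimization problem

$$\Lambda_k(d)=\sup_{\Omega,\ I\le A\le dI}\ \frac{\lambda_{k+1}(\Omega,A)}{\lambda_k(\Omega,A)},$$

where $\lambda_k(\Omega,A)$ is the $k$-th Dirichlet eigenvalue of $-\operatorname{div}(A\nabla u)$ on $\Omega\subset\mathbb R^n$. The transmission problem is the case in which $A$ takes only the values $I$ and $dI$.

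Kiniger and Ring [9] separate the first two eigenvalues of such a two-phase membrane on a square by varying an inclusion, subject to a penalty on its shape. They prove that an optimal shape exists, and study its regularity under the assumption that $\lambda_2$ is simple. This leaves open how far two given materials can separate the eigenvalues at all, and which design does so. We therefore drop the penalty and measure the separation by the ratio, which is invariant under scaling.

For $d=1$ this is the problem of Payne, Pólya and Weinberger [16]. Ashbaugh and Benguria [3] proved that the ball gives $\Lambda_1(1)$, and it is conjectured that $\Lambda_k(1)=\Lambda_1(1)$ for all $k$. This was shown for $k\le3$ in [4]. Recent preprints settle $k=4$ [17, 18] and the planar case [7].

For variable coefficients, the best bounds known to us are

$$\Lambda_1(d)\le1+\big(\Lambda_1(1)-1\big)d,\qquad \Lambda_k(d)\le1+4d/n,$$

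cf. [3, Theorem 4.1] and [2, Section 4]. Their variable-density versions still serve as the baseline in [14]. Extremal ratios for strings were studied in [8, 13].

We make three contributions. First, the true growth is $\sqrt d$. We determine $\Lambda_k(d)$ up to an error $o(1)$ as $d\to\infty$, and we find the best constant for two-phase media. It is approached by a stiff ball with a soft coating half a wavelength thick.

Second, $\Lambda_k(d)=\Lambda_1(d)$ holds exactly, for all $k$, once $d$ is large. This is the high-contrast analogue of the Payne–Pólya–Weinberger conjecture, in every dimension $n\geq 2$. It follows from a localization theorem, which places every sufficiently large gap inside the first gap of an open subset.

Third, as $d\to\infty$, the upper edge of an asymptotically optimal gap is a cluster of at least $n+1$ eigenvalues.

We do not identify exact maximizers at finite contrast, and we obtain nothing new for $d=1$.

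Several ideas come from earlier work. The angular test functions are Weinberger's [19]. Using functions of the first eigenfunction to control a perimeter is the idea behind the improved Cheeger inequality [10], and we combine it with the completion of squares used for phase transitions [15]. Section 3.1 is related to the disjoint test functions of higher-order Cheeger inequalities [11, 12]. Sign sets of combinations of eigenfunctions, together with a degree argument, are used for $k=4$ in [17]. Thin soft coatings are classical, cf. [5].

Section 2 states the results. Section 3 proves the localization theorem, and Section 4 bounds the first ratio. Section 5 constructs nearly optimal designs and completes the proofs.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$, and $v^\pm=\max\{\pm v,0\}$. Functions in $H^1_0(\Omega)$ are extended by zero. The unit ball is $B$, its boundary is $S$, $r=|x|$, and $\chi_E$ is the characteristic function of $E$.

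## 2 The problem

### 2.1 Problem formulation

Let $n\ge2$ and $d\ge1$. Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open, and let $A$ be a measurable field of symmetric matrices with $I\le A\le dI$. On $H^1_0(\Omega)$ we set

$$a(u,v)=\int A\nabla u\cdot\nabla v,\qquad a(v)=a(v,v),\qquad |\xi|_A^2=A\xi\cdot\xi .$$

The eigenvalues $\lambda_1\le\lambda_2\le\dots$ of $a$ are counted with multiplicity. The eigenfunctions are bounded and continuous in $\Omega$, cf. [6, Chapter 8]. For an open set $D\subset\Omega$, $\lambda_i(D)$ refers to the restriction of $A$ to $D$.

Besides $\Lambda_k(d)$ we consider the supremum $\Lambda_k^{\rm sc}(d)$ over scalar coefficients $A=\mu I$, and the supremum $\Lambda_k^{\rm tp}(d)$ over two-phase coefficients, for which $\mu\in\{1,d\}$.

Let $p^2$ be the first positive Neumann eigenvalue of the Laplacian on $B$. Its eigenfunctions are $g(r)x_i/r$, where $g$ is the multiple of $r^{1-n/2}J_{n/2}(pr)$ with $g(1)=1$. One has $g'>0$ on $[0,1)$, $g'(1)=0$ and $p^2>n-1$. We define

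$$\tau=\Big(1-\frac{n-1}{p^2}\Big)^{1/2}\in(0,1),\qquad c_n=\frac{\pi p}{n},$$

$$\kappa_n=\frac{\pi\cot\pi\tau}{n\tau}+\frac{\pi^2(3-n)}{6n}+\frac{n-1}{n}+\frac{p^2}{n(n+2)} .$$

Numerically, $c_2\approx2.892$, $\kappa_2\approx-1.65$, $c_3\approx2.180$ and $\kappa_3\approx-0.33$.

### 2.2 Main results

**Theorem 2.1.** *There is $d_0=d_0(n)$ such that $\Lambda_k(d)=\Lambda_1(d)$ for all $d\ge d_0$ and all $k$. The same holds for $\Lambda_k^{\rm sc}$ and $\Lambda_k^{\rm tp}$. Moreover,*

$$\Lambda_1(d)=c_n\sqrt d+\kappa_n+o(1)\qquad(d\to\infty).$$

*In particular, there is $C_n$ with $\Lambda_k(d)\le c_n\sqrt d+C_n$ for all $k$ and all $d\ge1$.*

**Theorem 2.2.** *There is $d_1=d_1(n)$ such that for $d\ge d_1$, every $\Omega$ and every scalar coefficient $1\le\mu\le d$,*

$$\lambda_{k+1}<c_n\sqrt d\,\lambda_k\qquad\forall k\in\mathbb N.$$

*Conversely, let $\overline{B_\rho}\subset\Omega\subset B_R$ for concentric balls with $R/\rho<1+\pi/(2p)$. Then for all large $d$ there is a two-phase coefficient on $\Omega$ with $\lambda_2/\lambda_1\ge c_n\sqrt d-Cd^{1/4}$, where $C$ does not depend on $d$.*

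For $n=2$ one has $1+\pi/(2p)\approx1.85>\sqrt2$. Hence $c_2$ is the best constant on the square of [9].

**Theorem 2.3.** *Let $\Omega$, $A$ and $k$ be such that $\lambda_{k+1}(\Omega)\ge10^5\lambda_k(\Omega)$. Then there is a nonempty open set $D\subset\Omega$ with*

$$\lambda_1(D)\le\lambda_k(\Omega),\qquad \lambda_i(D)\ge\lambda_{k-1+i}(\Omega)\quad\forall i\ge2 .$$

**Theorem 2.4.** *Consider a sequence of data $(\Omega,A,d,k)$ with $d\to\infty$ and $\lambda_{k+1}/\lambda_k=(1+o(1))c_n\sqrt d$. Then $\lambda_{k+n+1}/\lambda_{k+1}\to1$. If $k=1$, then after dilations, translations and normalization, the first eigenfunctions converge to $\chi_B$ in $L^2(\mathbb R^n)$.*

## 3 Localization of a large gap

In this section we prove Theorem 2.3. For $k=1$ we take $D=\Omega$, so let $k\ge2$. We multiply $A$ by a constant so that $\lambda_k=1$ and $b=\lambda_{k+1}\ge10^5$. Let $V$ be the span of the first $k$ eigenfunctions and $\Pi$ the orthogonal projection onto $V$. Then

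$$a(v)\le\|v\|^2\quad\forall v\in V,\qquad \|v-\Pi v\|^2\le a(v)/b\quad\forall v\in H^1_0(\Omega).\tag{1}$$

Maximum and minimum are continuous operations on $H^1_0(\Omega)$. Almost everywhere, their gradient is that of the selected function.

We call $v,w$ *disjoint* if $vw=0$ almost everywhere. Disjoint functions are orthogonal both in $L^2$ and for $a$. By the min-max principle, there are no $k+1$ pairwise disjoint nonzero functions with Rayleigh quotients below $b$.

### 3.1 Disjoint functions of low energy

**Definition 3.1.** An *$m$-system* consists of pairwise disjoint nonnegative functions $\psi_1,\dots,\psi_m\in H^1_0(\Omega)$ with $\|\psi_j\|=1$ and $a(\psi_j)\le15$. We write $D_j=\{\psi_j>0\}$, and $H_j$ for the space of all $v\in H^1_0(\Omega)$ that vanish almost everywhere outside $D_j$.

**Lemma 3.2.** *Let $m\ge2$, let $X_1,\dots,X_m$ be disjoint measurable sets, and let $f_j\in H^1_0(\Omega)$ satisfy*

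$$\|f_j\|=1,\qquad a(f_j)\le1224,\qquad \|f_j\|_{L^2(\Omega\setminus X_j)}\le1/3 .$$

*Then an $m$-system exists.*

*Proof.* By (1), $\|f_j-\Pi f_j\|\le1/9$. Hence $e_j=|\Pi f_j|/\|\Pi f_j\|$ satisfies $a(e_j)\le1$ and $\|e_j\|_{L^2(\Omega\setminus X_j)}\le1/2$. For $c$ in the standard simplex of $\mathbb R^m$, with Euclidean norm $|c|$, let

$$\psi_j^c=\Big(c_je_j-\max_{i\ne j}c_ie_i\Big)^+ .$$

At most one of these functions is positive at any point. There its gradient is $c_j\nabla e_j-c_i\nabla e_i$ for some $i\ne j$, almost everywhere. Thus $\sum_ja(\psi_j^c)\le2|c|^2$.

On $X_j$ we have $c_je_j\le\psi_j^c+(\sum_{i\ne j}c_i^2e_i^2)^{1/2}$. The triangle inequality therefore gives

$$\Big(\sum_j\|\psi_j^c\|^2\Big)^{1/2}\ge\Big(\frac{\sqrt3}{2}-\frac12\Big)|c| .$$

As $15(\sqrt3-1)^2/4>2$, the relatively open sets $O_j=\{c:a(\psi_j^c)<15\|\psi_j^c\|^2\}$ cover the simplex. Also $c_j>0$ on $O_j$. After shrinking to a closed cover, the Knaster–Kuratowski–Mazurkiewicz lemma yields $c\in\bigcap_jO_j$. Normalizing the corresponding $\psi_j^c$ finishes the proof. ∎

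**Lemma 3.3.** *A $k$-system exists.*

*Proof.* The modulus of a normalized first eigenfunction is a $1$-system. Given an $m$-system with $m<k$, we construct an $(m+1)$-system. Let $v_j\ge0$ be a first eigenfunction of the restriction of $a$ to $H_j$.

Suppose first that one of these restrictions has a second eigenvalue at most $1224$, with eigenfunction $v\perp v_j$. If $v$ changes sign, testing its equation with $v^\pm$ shows that both parts have this Rayleigh quotient. Otherwise $v$ and $v_j$ are disjoint. In both cases we can replace $\psi_j$ by two disjoint functions in $H_j$ and apply Lemma 3.2.

It remains to treat the case in which $a(v)\ge1224\|v\|^2$ for all $j$ and all $v\in H_j$ with $v\perp v_j$. For $f\in V$ with $\|f\|=1$ let

$$t_j=3\|f\|_{L^2(D_j)},\qquad h_j=\max\{-t_j\psi_j,\min\{f,t_j\psi_j\}\}\in H_j .$$

The map $f\mapsto((h_j,v_j))_{j=1}^m$ is odd and continuous. Since $m<k$, it has a zero by the Borsuk–Ulam theorem. For this $f$,

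$$1224\sum_j\|h_j\|^2\le\sum_ja(h_j)\le a(f)+15\sum_jt_j^2\le136 .$$

Let $X_{m+1}=\{|f|>\sum_jt_j\psi_j\}$ and $X_j=D_j\setminus X_{m+1}$. Outside $X_{m+1}$ we have $f=\sum_jh_j$, so $\|f\|_{L^2(\Omega\setminus X_{m+1})}\le1/3$.

On $D_j\cap X_{m+1}$ we have $t_j\psi_j<|f|$, and this set is null if $t_j=0$. Hence $\|\psi_j\|_{L^2(\Omega\setminus X_j)}\le1/3$. Lemma 3.2 now applies to $\psi_1,\dots,\psi_m,f$. ∎

### 3.2 Construction of the subdomain

We fix a $k$-system and denote by $\Pi'$ the orthogonal projection onto its span. By (1), every $v$ in this span satisfies $\|v-\Pi v\|\le\sqrt{15/b}\,\|v\|$. The span has the same dimension as $V$, so also $\|v-\Pi'v\|\le\sqrt{15/b}\,\|v\|$ for $v\in V$. Consequently,

$$a(h)\le\|h\|^2\quad\Longrightarrow\quad\|h-\Pi'h\|\le\frac{1+\sqrt{15}}{\sqrt b}\,\|h\|\le\frac{\|h\|}{50}.\tag{2}$$

Let $\gamma=10^4$. For $h\in H^1_0(\Omega)$ and $c_j=(h,\psi_j)$ we define

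$$T_jh=\begin{cases}\min\{h^+,c_j\psi_j\}&\text{if }c_j\ge0,\\-\min\{h^-,|c_j|\psi_j\}&\text{if }c_j<0.\end{cases}$$

**Lemma 3.4.** *If $a(h)\le\|h\|^2$ and $a(T_jh)\ge\gamma\|T_jh\|^2$ for all $j\ge2$, then $\|h-(h,\psi_1)\psi_1\|\le\|h\|/10$.*

*Proof.* We may assume $\|h\|=1$. Then $\sum_ja(T_jh)\le1+15\sum_jc_j^2\le16$, so $\sum_{j\ge2}\|T_jh\|^2\le0.04^2$.

The value $T_jh(x)$ is the point between $0$ and $c_j\psi_j(x)$ that is closest to $h(x)$. Thus $|T_jh-c_j\psi_j|\le|h-\Pi'h|$ on $D_j$. By (2), $(\sum_{j\ge2}c_j^2)^{1/2}\le0.06$ and $\|h-c_1\psi_1\|\le0.08$. ∎

*Proof of Theorem 2.3.* For $y=(y_2,\dots,y_k)\in\mathbb R^{k-1}$ let $f_y\in V$ be the function with $\Pi'f_y=\psi_1+\sum_{j\ge2}y_j\psi_j$. By (2) it exists, is unique, and satisfies $\|f_y\|<2$ for $|y|\le1$. For $j\ge2$ let

$$U_j=\big\{y:\ a(v)<\gamma\|v\|^2\text{ for }v=\min\{f_y^-,t\psi_j\}\text{ and some }t>0\big\},$$

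$$K_j=\big\{y:\ \text{some }v\in H_j\text{ has }\|v\|=1,\ a(v)\le\gamma,\ vf_y^+=0\big\}.$$

The set $U_j$ is open, $K_j$ is closed by Rellich's theorem, and $U_j\subset K_j$. So there is a continuous function $\theta_j$ that is negative on $U_j$, zero on $K_j\setminus U_j$, and positive outside $K_j$.

Let $|y|=1$. Then $\|f_y-\psi_1\|\ge1>\|f_y\|/10$. By Lemma 3.4 there is $j\ge2$ with $a(T_jf_y)<\gamma\|T_jf_y\|^2$, and in particular $y_j\ne0$.

- If $y_j<0$, then $y\in U_j$.
- If $y_j>0$, then $y\notin K_j$. Otherwise the function $v$ in the definition of $K_j$, the function $T_jf_y$, and the $\psi_i$ with $i\ne j$ would be $k+1$ disjoint functions with Rayleigh quotients below $b$.

In both cases $y_j\theta_j(y)>0$. Hence $-\theta/|\theta|$ can have no fixed point on the unit sphere. By Brouwer's theorem, $\theta=(\theta_2,\dots,\theta_k)$ must vanish at some $y$ with $|y|\le1$. We fix this $y$, so that $y\in K_j\setminus U_j$ for all $j\geq 2$, and we set

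$$f=f_y,\qquad D=\{f>0\}.$$

The set $D$ is open and $f^+\in H^1_0(D)$, because $f$ is continuous. Also $(f^+,\psi_1)\ge1$, so $f^+\ne0$.

Suppose that $a(f^+)>\|f^+\|^2$. Then (1) gives $a(f^-)<\|f^-\|^2$. As $y\notin U_j$ for every $j$, Lemma 3.4 applies to $f^-$ and yields $(f^-,\psi_1)^2\ge0.99\|f^-\|^2$. On the other hand, $(f^+,\psi_1)^2\ge\|f^+\|^2/4$. Since $f^+\perp f^-$, this contradicts Bessel's inequality. Therefore $\lambda_1(D)\le1$.

Finally, $y\in\bigcap_jK_j$ provides $k-1$ disjoint functions that vanish on $D$ and have Rayleigh quotients at most $\gamma$. Together with the first $i$ eigenfunctions of $D$ they give $\lambda_{k-1+i}(\Omega)\le\max\{\gamma,\lambda_i(D)\}$. For $i\ge2$ the left-hand side exceeds $\gamma$, and the theorem follows. ∎

## 4 Upper bounds for the first ratio

Throughout this section we consider a sequence of problems with $d\to\infty$ and

$$\lambda_2/\lambda_1\ge(1-o(1))\,c_n\sqrt d .\tag{3}$$

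We suppress the index of the sequence; no constant depends on it. Where stated, we assume the stronger inequality

$$\lambda_2/\lambda_1\ge c_n\sqrt d-O(1).\tag{4}$$

Let $\varepsilon=d^{-1/2}$. We divide $A$ by $d$ and dilate $\Omega$ so that

$$\varepsilon^2I\le A\le I,\qquad\lambda_2=p^2 .$$

Put $\alpha=\lambda_1$ and $\alpha_0=np\varepsilon/\pi$. Then (3) reads $\alpha\le(1+o(1))\alpha_0$, and (4) reads $\alpha\le(1+O(\varepsilon))\alpha_0$.

Let $u\ge0$ be a first eigenfunction. For $F\in C^1$ with $F(0)=0$ and Lipschitz $\zeta$, testing its equation with $F(u)\zeta$ gives

$$\int F(u)A\nabla u\cdot\nabla\zeta=\alpha\int uF(u)\zeta-\int F'(u)\zeta\,|\nabla u|_A^2 .\tag{5}$$

The form $Q(v,v')=a(v,v')-p^2(v,v')$ is nonnegative on $u^\perp$. We write $Q(v)=Q(v,v)$, and $v^\perp$ for the projection of $v$ onto $u^\perp$. If $v_0\perp u$, then

$$Q(v_0,v)^2\le Q(v_0)\,Q(v^\perp)\le Q(v_0)\,a(v).\tag{6}$$

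### 4.1 Two kinds of test functions

Let

$$\phi(t)=\begin{cases}\pi^{-1}\sin\pi t&0\le t\le1,\\1-t&t\ge1,\end{cases}\qquad N(t)=2\pi^2\int_0^{\min\{t,1\}}\phi^2 .$$

Then $\phi\in C^2$ and $N(1)=1$. The expression $\sigma^{-1}(u,\phi(\sigma u))$ tends to $\|u\|^2$ as $\sigma\to0$ and to $-\|u\|^2$ as $\sigma\to\infty$. We can therefore normalize $u$ so that

$$z=\phi(u)\perp u .$$

We further set

$$E=\{u>1/2\},\qquad|E|=\rho^n|B|,\qquad s=\frac\pi p|\nabla u|_A,\qquad s_0=\frac{\pi\varepsilon}{p}|\nabla u|\le s .$$

**Lemma 4.1.** *It holds that*

$$\alpha\|u\|^2=\frac{p\varepsilon}{\pi}\int|\nabla N(u)|+\mathcal R,\tag{7}$$

*where all terms in*

$$\mathcal R=Q(z)+p^2\int_{u<1}z^2\big[(s-1)^2+2(s-s_0)\big]+p^2\int_{u\ge1}z^2$$

*are nonnegative. Furthermore, $\|z\|^2=O(\varepsilon)|E|$, $\|u\|^2=(1+O(\varepsilon))|E|$, and*

$$(1+O(\varepsilon))\,\alpha\ge(1-O(\varepsilon))\frac{\alpha_0}{\rho}+\frac{\mathcal R}{|E|}.\tag{8}$$

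*Proof.* We have $1-\phi'^2=\pi^2\phi^2$ on $[0,1]$, and $\phi'^2=1$ on $[1,\infty)$. Hence

$$\alpha\|u\|^2=a(u)=Q(z)+p^2\|z\|^2+p^2\int_{u<1}z^2s^2 .$$

Inserting $1+s^2=(s-1)^2+2(s-s_0)+2s_0$ gives (7).

Expansion at $u=0$ and $u=1$ shows that

$$|u-\chi_E|\le C|z|,\qquad|u^2+2uz-\chi_E|+|N(u)-\chi_E|\le Cz^2 .\tag{9}$$

As $z\perp u$, this yields $\|u\|^2=|E|+O(\|z\|^2)$. Also $p^2\|z\|^2\le\alpha\|u\|^2$. The estimates for both norms follow.

Finally, the sharp Sobolev inequality in $W^{1,1}$, Hölder's inequality and (9) give

$$\int|\nabla N(u)|\ge n|B|^{1/n}\|N(u)\|_{L^{n/(n-1)}}\ge\frac n\rho\int_EN(u)\ge(1-O(\varepsilon))\frac n\rho|E| .$$

This proves (8). ∎

Let $G(x)=g(\min\{r,1\})\,x/r$. This field is $C^1$ and bounded, with bounded gradient. By [19], $|G|$ increases with $r$ and $|\nabla G|^2$ decreases strictly. Therefore the radial function

$$q=|\nabla G|^2-p^2|G|^2$$

is strictly decreasing in $r$. It satisfies $\int_Bq=0$ and $q(1)=-p^2\tau^2$.

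Fix a nonnegative function $w\in C^2[0,\infty)$ with $w(0)=0$ and $w=1$ on a neighborhood of $[1,\infty)$. The field $x_0\mapsto\int u\,w(u)G(x-x_0)\,dx$ points inward on large spheres, so it has a zero. We choose such a zero as the origin. Then

$$P_i=w(u)G_i\perp u\qquad(i=1,\dots,n).$$

The origin may depend on $w$, but $\rho$ does not. Below, $w$, $\phi$ and their derivatives are evaluated at $u$ in integrals over $x$. We put

$$\mathcal T=\sum_i\int w^2\,(I-A)\nabla G_i\cdot\nabla G_i\ge0 .$$

**Lemma 4.2.** *It holds that*

$$\begin{aligned}&\sum_iQ(P_i)+\mathcal T+\int_{E\triangle B}|q-q(1)|+p^2\tau^2\big(|E|-|B|\big)\\&\qquad=\int(w^2-\chi_E)q+\alpha\int uww'|G|^2-\int ww''|G|^2|\nabla u|_A^2 ,\end{aligned}\tag{10}$$

*and the right-hand side is $O(\varepsilon)|E|$.*

*Proof.* We expand $a(P_i)$ and apply (5) with $F=ww'$ and $\zeta=|G|^2$. This gives

$$\sum_iQ(P_i)=\int w^2q-\mathcal T+\alpha\int uww'|G|^2-\int ww''|G|^2|\nabla u|_A^2 .$$

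Since $q$ decreases and $\int_Bq=0$,

$$\int_Eq=-\int_{E\triangle B}|q-q(1)|+q(1)\big(|E|-|B|\big).$$

This proves (10). The last claim follows from $|w^2-\chi_E|+|uww'|\le Cz^2$, from $a(u)=\alpha\|u\|^2$, and from Lemma 4.1. ∎

**Corollary 4.3.** *We have $\rho\to1$, $\alpha/\alpha_0\to1$, $\mathcal R=o(\varepsilon)$, $Q(P_i)\to0$, and $\int|\nabla N(u)|\to|S|$. Both $u$ and $w(u)$ converge to $\chi_B$ in $L^2$. If (4) holds, then*

$$\rho=1+O(\varepsilon),\qquad\mathcal R=O(\varepsilon^2),\qquad Q(P_i)+\mathcal T=O(\varepsilon).\tag{11}$$

*Proof.* The first three terms in (10) are nonnegative, so $\rho\le1+O(\varepsilon)$. Then (8) gives the claims on $\rho$, $\alpha$ and $\mathcal R$, and (7) gives the limit of $\int|\nabla N(u)|$.

Returning to (10), we obtain the claims on $Q(P_i)$ and $\mathcal T$. We also obtain $|E\triangle B|\to0$, by the strict monotonicity of $q$. Convergence in $L^2$ follows from $|u-\chi_E|+|w(u)-\chi_E|\le C|z|$. ∎

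### 4.2 The boundary layer

The next lemma says that $u$ drops from $1$ to $0$ across a uniform layer of thickness $\pi\varepsilon/p$ along $S$.

**Lemma 4.4.** *Let $j\in\{0,1,2\}$. Let $F:\mathbb R^n\times(0,1)\to\mathbb R$ be a Borel function, continuous in $x$, with $|F(x,t)|\le C\phi(t)^{2-j}$. Then*

$$\int_{0<u<1}F(x,u)\,s^j\,dx=\frac{\pi\varepsilon}{p}\int_0^1\!\!\int_SF\,dS\,dt+o(\varepsilon).\tag{12}$$

*Moreover, $\int_K(z^2+|\nabla u|_A^2)=o(\varepsilon)$ for $K=\{u\ge1\}$ and for every fixed compact set $K\subset\mathbb R^n\setminus S$.*

*Proof.* Let $H(x,t)$ be bounded, Borel, and continuous in $x$. We claim that

$$\int_{0<u<1}H(x,u)\,|\nabla N(u)|\to\int_0^1N'(t)\int_SH\,dS\,dt .\tag{13}$$

For each $t\in(0,1)$ the sets $\{u>t\}$ converge to $B$ in measure. If $H\ge0$, then the coarea formula, the lower semicontinuity of weighted perimeters (cf. [1, Chapter 3]) and Fatou's lemma show that the lower limit in (13) is at least the right-hand side. For $H=1$, (13) holds by Corollary 4.3. Applying the lower bound to $\sup|H|\pm H$ proves the claim.

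Since $\mathcal R=o(\varepsilon)$ and $\|z\|^2=O(\varepsilon)$, the four functions

$$z^2,\qquad z^2s,\qquad z^2s^2,\qquad z^2s_0=\frac{\varepsilon}{2\pi p}|\nabla N(u)|$$

differ by $o(\varepsilon)$ in $L^1(\{u<1\})$. So (13) with $H=F/\phi^2$ proves (12) for each $j$, provided that $|F|\le C\phi^2$.

The total energy is

$$\int s^2=\frac{\pi^2}{p^2}\,\alpha\|u\|^2=\frac{\pi\varepsilon}{p}|S|+o(\varepsilon).$$

We subtract the part coming from $\{\theta\le u\le1-\theta\}$, to which (12) already applies. The rest of the energy is at most $C\theta\varepsilon+o(\varepsilon)$. Letting $\theta\to0$ proves (12) for $j=2$ and shows that $\int_{u\ge1}s^2=o(\varepsilon)$. For $j=1$ the same argument works with the Cauchy–Schwarz inequality and $\|z\|^2=O(\varepsilon)$.

Finally, $p^2\int_{u\ge1}z^2\le\mathcal R$. The claim for compact $K$ follows from (12) with a cutoff function that vanishes on $S$. ∎

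**Corollary 4.5.** *It holds that $\lambda_{n+2}/\lambda_2\to1$.*

*Proof.* By Lemma 4.4, $\|z\|^2/\varepsilon$ has a positive limit, and $z/\|z\|$ converges weakly to $0$. Also $P_i\to G_i\chi_B$ in $L^2$. Hence $z,P_1,\dots,P_n$ become asymptotically orthonormal after normalization.

They lie in $u^\perp$, where $Q\ge0$, and $Q$ tends to $0$ on each normalized function. So the Rayleigh quotient is at most $p^2+o(1)$ on the span of $u,z,P_1,\dots,P_n$. ∎

**Lemma 4.6.** *Assume (4). Then*

$$\rho\le1+\frac\varepsilon p\Big(\frac\pi2+\frac{\cot\pi\tau}{\tau}\Big)+o(\varepsilon).\tag{14}$$

*No sequence of scalar coefficients satisfies (4).*

*Proof.* We evaluate the right-hand side of (10) by (12). Its middle term is $O(\varepsilon^2)$, and $-\int_0^1ww''=\int_0^1w'^2$. Also $|E|-|B|=|S|(\rho-1)+O(\varepsilon^2)$ by (11). We obtain

$$p^2\tau^2(\rho-1)+\frac{\mathcal T}{|S|}\le\frac{p\varepsilon}{\pi}\Big[\frac{\pi^2\tau^2}{2}+\int_0^1\big(w'^2-\pi^2\tau^2w^2\big)\,dt\Big]+o(\varepsilon).\tag{15}$$

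This holds for every admissible $w$. The function $\sin(\pi\tau t)/\sin\pi\tau$ can be approximated in $H^1(0,1)$ by admissible functions, and for it the integral equals $\pi\tau\cot\pi\tau$. As $\mathcal T\ge0$, this proves (14).

Now let $A=\mu I$. Where $\mu\ge4\varepsilon^2$ we have $s_0\le s/2$, so the bracket in $\mathcal R$ is at least $(s-1)^2+s\ge3/4$. Hence

$$\int_{u<1}\mu z^2\le4\varepsilon^2\|z\|^2+C\mathcal R=o(\varepsilon).$$

We restrict the integral defining $\mathcal T$ to $\{\theta\le u\le1-\theta\}$, apply (12), and let $\theta\to0$. Since $|\nabla G|^2=n-1=p^2(1-\tau^2)$ on $S$, this gives

$$\frac{\mathcal T}{|S|}\ge\frac{p\varepsilon}{\pi}\,\pi^2(1-\tau^2)\int_0^1w^2\,dt-o(\varepsilon).$$

Therefore (15) holds without $\mathcal T$, and with $\int_0^1(w'^2-\pi^2w^2)$ in place of the integral.

For $w=t+M\sin\pi t$ this new integral equals $1-\pi^2/3-2\pi M$. For each $M>0$ we can approximate this $w$ by admissible functions. It follows that $(\rho-1)/\varepsilon\to-\infty$, which contradicts (11). ∎

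### 4.3 The core

To find the constant term we need a lower bound for $\mathcal R$. It comes from the small variation of $u$ inside $B$. We use the radial function

$$Z=-\frac{1}{np^2}\Big(g'+\frac{n-1}{r}g\Big).$$

It is smooth and negative on $\overline B$. The differential equation for $g$ gives

$$-\Delta Z=p^2Z,\qquad Z'=\frac gn,\qquad Z(1)=-\frac{n-1}{np^2},\qquad\int_BZ=-\frac{|B|}{p^2}.$$

**Lemma 4.7.** *Assume (4). Then*

$$\mathcal R\ge\frac{\alpha^2|B|}{p^2}\Big(2-\frac{p^2}{n(n+2)}-\frac{n-1}{n}\Big)-o(\varepsilon^2).$$

*Proof.* Let $Y=z(1-s\chi_{\{u<1\}})$. Then $\mathcal R\ge Q(z)+p^2\|Y\|^2$. By (11) we may pass to a subsequence along which $Y/\alpha\rightharpoonup y$ in $L^2(\mathbb R^n)$.

Let $F(t)=t$ or $F=w$, so that $F(u)\to\chi_B$ in $L^2$. For bounded continuous $\zeta$, (12) with $j=1$ gives

$$\int zF(u)\zeta=\alpha\int_By\zeta+\frac{\pi\varepsilon}{p}\int_0^1\phi F\,dt\int_S\zeta+o(\varepsilon).\tag{16}$$

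*Step 1: $\Delta y=1$ in $B$.* Let $\eta\in C_c^\infty(B)$, with support $K$. In $B$ the matrix $\nabla G$ is smooth and invertible, with eigenvalues $g'$ and $g/r$. So there is a smooth field $\xi$, supported in $K$, with $\sum_i\xi_i\nabla G_i=\nabla\eta$.

By Lemma 4.4, $a(z\xi_i)=o(\varepsilon)$. Then (6) and (11) give $Q(P_i,z\xi_i)=o(\varepsilon)$. In this expression the part $w'G_i\nabla u$ of $\nabla P_i$ contributes $o(\varepsilon)$, again by Lemma 4.4. Summing over $i$, we find

$$\int w\phi'A\nabla u\cdot\nabla\eta+\int wz\Big(\sum_iA\nabla G_i\cdot\nabla\xi_i-p^2G\cdot\xi\Big)=o(\varepsilon).$$

By (5) and Lemma 4.4, the first integral equals

$$\alpha\int uw\phi'\eta+o(\varepsilon)=-\alpha\int_B\eta+o(\varepsilon).$$

In the second integral we replace $A$ by $I$. The error is at most $C\mathcal T^{1/2}\|z\|_{L^2(K)}=o(\varepsilon)$. Since $-\Delta G=p^2G$ in $B$, the bracket then becomes $\operatorname{div}\sum_i\xi_i\nabla G_i=\Delta\eta$. Now (16) yields $\int_By\Delta\eta=\int_B\eta$.

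*Step 2: the spherical means of $y$.* Let $\zeta$ be smooth and bounded, with bounded gradient. We use (5) with $F(t)=t\phi'(t)$, and then (12) with $-\phi''=\pi^2\phi$ on $(0,1)$. This gives

$$\begin{aligned}a(z,u\zeta)&=\alpha\int u^2\phi'\zeta-\int u\phi''\zeta\,|\nabla u|_A^2\\&=-\alpha\int_B\zeta+p^2\,\frac{\pi\varepsilon}{p}\int_0^1t\phi\,dt\int_S\zeta+o(\varepsilon).\end{aligned}$$

When we subtract $p^2$ times (16), the surface terms cancel:

$$Q(z,u\zeta)=-\alpha\int_B(1+p^2y)\zeta+o(\varepsilon).\tag{17}$$

For $\zeta=1$ the left-hand side vanishes, so $\int_B(1+p^2y)=0$. Together with Step 1, this determines the spherical means of $y$ in $B$:

$$\bar y(r)=\frac{r^2}{2n}-\frac{1}{2(n+2)}-\frac1{p^2}.$$

*Step 3: a corrector.* Let $\zeta\in C_c^\infty(\mathbb R^n)$ equal $Z-\bar y$ on $B$. Then

$$\int_B\zeta=0,\qquad\partial_r\zeta=0\text{ on }S,\qquad-\Delta\zeta-p^2\zeta=1+p^2\bar y\text{ in }B.$$

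Hence

$$J:=\int_B\big(|\nabla\zeta|^2-p^2\zeta^2\big)=\int_B(1+p^2\bar y)\zeta=p^2\int_B\bar y\zeta .$$

By (5), $a(u\zeta)=\int u^2|\nabla\zeta|_A^2+\alpha\int u^2\zeta^2$. As $A\le I$ and $(u\zeta,u)\to0$, we get $Q((u\zeta)^\perp)\le J+o(1)$. With (17),

$$0\le Q\big(z+\alpha(u\zeta)^\perp\big)\le Q(z)-\alpha^2J+o(\varepsilon^2).$$

Also $\liminf\|Y\|^2/\alpha^2\ge\int_B\bar y^2$. Adding the two bounds and using Green's formula, we obtain

$$\liminf\frac{\mathcal R}{\alpha^2}\ge p^2\int_B\bar yZ=-\int_B\bar y\,\Delta Z=|B|\Big(\frac1{p^2}-\bar y(1)+Z(1)\Big).$$

This is the asserted value. The argument applies to every subsequence, so the lemma follows. ∎

**Proposition 4.8.** *As $d\to\infty$,*

$$\Lambda_1(d)\le c_n\sqrt d+\kappa_n+o(1),\qquad\Lambda_1^{\rm sc}(d)-c_n\sqrt d\to-\infty .$$

*Proof.* The second statement is contained in Lemma 4.6. For the first it suffices to consider a sequence satisfying (4). Let $\delta=\varepsilon/c_n=\alpha_0/p^2$.

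We apply (12) to $u^2+2uz-\chi_E$, which is allowed by (9). The set $\{u\ge1\}$ contributes $o(\varepsilon)$, and $\int_0^1t\phi\,dt=\pi^{-2}$. This gives

$$\|u\|^2=|E|\Big(1+\delta\Big(2-\frac{\pi^2}{6}\Big)+o(\varepsilon)\Big).\tag{18}$$

Next let $m(t)=|\{u>t\}|$. For $t\in(0,1)$, (12) gives

$$\frac{m(t)-|E|}{\varepsilon}\to\frac\pi p|S|\Big(\frac12-t\Big).$$

Moreover, $N'(t)\,\big|m(t)-|E|\big|\le2\pi^2\|z\|^2\le C\varepsilon$, and $\int_0^1N'(t)(\frac12-t)\,dt=0$. The coarea formula, the isoperimetric inequality and dominated convergence yield

$$\int|\nabla N(u)|\ge n|B|^{1/n}\int_0^1N'(t)\,m(t)^{1-1/n}\,dt=\frac n\rho|E|+o(\varepsilon).\tag{19}$$

We insert (18), (19), (14) and Lemma 4.7 into (7). Using $\varepsilon/p=\pi\delta/n$, we arrive at

$$\begin{aligned}\frac\alpha{\alpha_0}&\ge1-\delta\Big(\frac{\pi^2}{2n}+\frac{\pi\cot\pi\tau}{n\tau}\Big)-\delta\Big(2-\frac{\pi^2}6\Big)+\delta\Big(2-\frac{p^2}{n(n+2)}-\frac{n-1}n\Big)-o(\varepsilon)\\&=1-\kappa_n\delta-o(\varepsilon).\end{aligned}$$

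Thus $\lambda_2/\lambda_1=p^2/\alpha\le1/\delta+\kappa_n+o(1)$. ∎

## 5 Optimality of the bounds

We keep the normalization $\varepsilon^2I\le A\le I$. Both designs below have $A=I$ in $B$ and radial conductivity $\varepsilon^2$ in a ring $1<r<1+\ell$, where $\ell=\pi\varepsilon/p+O(\varepsilon^2)$.

Put $\sigma=\varepsilon^2/\ell$. Consider the test function that equals $1+\sigma(1-r^2)/2$ in $B$, equals $(1+\ell-r)/\ell$ in the ring, and vanishes elsewhere. Its Rayleigh quotient gives

$$\begin{aligned}\lambda_1&\le\frac{\sigma\big(1+\frac{n-1}{2}\ell\big)+\frac{\sigma^2}{n+2}+O(\varepsilon^3)}{\frac1n+\frac{2\sigma}{n(n+2)}+\frac\ell3+O(\varepsilon^2)}\\&=n\sigma\Big(1+\frac{n-3}{6}\ell-\frac{\sigma}{n+2}+O(\varepsilon^2)\Big).\end{aligned}\tag{20}$$

### 5.1 Two phases

**Lemma 5.1.** *Let $\overline B\subset\Omega\subset B_R$ with $R<1+\pi/(2p)$, and let $\ell=\pi\varepsilon/p$. Let $\mu=\varepsilon^2$ in the ring and $\mu=1$ elsewhere. Then $\lambda_2/\lambda_1\ge c_n/\varepsilon-C\varepsilon^{-1/2}$ for small $\varepsilon$.*

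*Proof.* By (20) it suffices to show that $p^2\|v\|^2\le(1+C\sqrt\varepsilon)\,a(v)$ for all $v\in H^1_0(B_R)$ with $\int_Bv=0$.

On $B$ we have $p^2\int v^2\le\int|\nabla v|^2$ by the definition of $p$. The same inequality holds on $1+\ell<r<R$. Indeed, $\cos(p(r-1-\ell))$ is a positive supersolution of $-\Delta-p^2$ there, with vanishing normal derivative on the inner sphere. Consequently, the $L^2$-norms of the traces of $v$ on both boundary spheres of the ring are at most $Ca(v)^{1/2}$.

In the ring we write $v=v_0+v_1$, where $v_1$ is affine in $r$ and has these traces. Then $\|v_1\|^2_{L^2(\rm ring)}\le C\varepsilon\,a(v)$. On each ray, Wirtinger's inequality gives

$$p^2\int v_0^2\,dr\le\varepsilon^2\int(\partial_rv_0)^2\,dr\le\varepsilon^2\int(\partial_rv)^2\,dr .$$

As $r^{n-1}=1+O(\varepsilon)$ in the ring, it follows that

$$p^2\int_{\rm ring}v^2\le\int_{\rm ring}\mu|\nabla v|^2+C\sqrt\varepsilon\,a(v).$$

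Adding the three regions finishes the proof. ∎

### 5.2 An anisotropic coating

**Lemma 5.2.** *It holds that $\Lambda_1(d)\ge c_n\sqrt d+\kappa_n-o(1)$.*

*Proof.* Fix $\eta>0$ and define $\omega$, $L$ and $\ell$ by

$$\omega=p+\varepsilon\Big(\frac{\cot\pi\tau}{\tau}-\eta\Big),\qquad\omega L=\pi+\varepsilon\Big(\frac{n-1}{p}-\eta\Big),\qquad\ell=\varepsilon L .$$

Let $\Omega=B_{1+\ell}$, with $A=I$ in $B$ and $A=I-(1-\varepsilon^2)\,x\otimes x/r^2$ in the ring. We show that $\lambda_2\ge\omega^2$ for small $\varepsilon$.

We separate variables with spherical harmonics of degree $j$. The lowest eigenvalue of degree $j$ increases with $j$. Consider the regular radial solution $v$ for the spectral parameter $\omega^2$. By Sturm's oscillation theorem, it suffices to show that on $(0,1+\ell]$ it has no zero for $j=1$ and at most one zero for $j=0$.

In the core, $v$ equals $g(\omega r/p)$ for $j=1$ and $Z(\omega r/p)$ for $j=0$. Neither function vanishes on $(0,1]$. Their logarithmic derivatives at $r=1$ are

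$$m_1=-p\tau^2(\omega-p)+O(\varepsilon^2),\qquad m_0=-\frac{p^2}{n-1}+O(\varepsilon),$$

where we used $g''(1)=-p^2\tau^2$.

In the ring we write $v=v(1)\,r^{-(n-1)/2}W(t)$ with $t=(r-1)/\varepsilon\in[0,L]$. The equation and the transmission conditions become

$$W''+\Big(\omega^2-\frac{j(j+n-2)}{r^2}+O(\varepsilon^2)\Big)W=0,\qquad W(0)=1,\qquad W'(0)=\frac{m_j}{\varepsilon}+O(\varepsilon).$$

For $j=1$, as $\varepsilon\to0$, the function $W$ converges uniformly to

$$\frac{\sin(\pi\tau-p\tau t)}{\sin\pi\tau}+\tau\eta\sin(p\tau t).$$

This limit is positive on $[0,\pi/p]$, and $L\to\pi/p$. So $W$ has no zero on $[0,L]$ for small $\varepsilon$.

For $j=0$ the first zero of $W$ lies at $t_1=\varepsilon(n-1)/p^2+O(\varepsilon^2)$. By Sturm comparison, there is no further zero before

$$t_1+\frac\pi\omega+O(\varepsilon^2)=L+\frac{\varepsilon\eta}{p}+O(\varepsilon^2),$$

which exceeds $L$ for small $\varepsilon$.

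Hence $\lambda_2\ge\omega^2$. With (20) and $\sigma=\varepsilon/L$,

$$\begin{aligned}\frac{\lambda_2}{\lambda_1}&\ge\frac{\omega\cdot\omega L}{n\varepsilon}\Big(1+\frac{3-n}{6}\ell+\frac\sigma{n+2}-O(\varepsilon^2)\Big)\\&=\frac{c_n}{\varepsilon}+\kappa_n-\frac{(\pi+p)\eta}{n}+O(\varepsilon).\end{aligned}$$

Since $\eta>0$ is arbitrary, the lemma follows. ∎

### 5.3 Proofs of the main results

*Proof of Theorem 2.1.* By Lemma 5.1, $\Lambda_1^{\rm tp}(d)\ge10^5$ for large $d$. The same then holds in the two larger classes of coefficients.

Each of the three classes is preserved under restriction to open subsets. So Theorem 2.3 gives $\Lambda_k(d)\le\max\{10^5,\Lambda_1(d)\}=\Lambda_1(d)$ in each class. The reverse inequality follows by taking $k$ disjoint translates of a given design.

The expansion of $\Lambda_1(d)$ follows from Proposition 4.8 and Lemma 5.2. For $d$ in a bounded range, the last claim follows from $\Lambda_k(d)\le1+4d/n$. ∎

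*Proof of Theorem 2.2.* For large $d$, Theorem 2.1 and Proposition 4.8 give $\Lambda_k^{\rm sc}(d)=\Lambda_1^{\rm sc}(d)<c_n\sqrt d$ for all $k$. The converse is Lemma 5.1 after scaling. ∎

*Proof of Theorem 2.4.* For large $d$ let $D$ be the set from Theorem 2.3. It satisfies (3). By Corollary 4.3,

$$\lambda_2(D)=(1+o(1))\,c_n\sqrt d\,\lambda_1(D)\le(1+o(1))\,\lambda_{k+1}.$$

Theorem 2.3 and Corollary 4.5 then give

$$\lambda_{k+1}\le\lambda_{k+n+1}\le\lambda_{n+2}(D)=(1+o(1))\,\lambda_2(D)\le(1+o(1))\,\lambda_{k+1}.$$

For $k=1$, the convergence of the eigenfunctions is part of Corollary 4.3. ∎
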